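# The Time Needed to Solve Multi-Cluster Games over Directed Graphs with Finite Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds gradient-based algorithms need to solve a strongly monotone multi-cluster game when each directed link carries a fixed number of bits per round. Let $\Phi_h$ be the cut bound on the time needed to deliver one bit per decision variable to cluster $h$. For high-dimensional quadratic games with $H$ clusters and condition number $\kappa$, the optimal time is
$$\Big(\max_h\Phi_h+\kappa\sqrt{\tfrac1H\textstyle\sum_h\Phi_h^2}\,\Big)\log\frac1\varepsilon ,$$
up to factors polylogarithmic in $\kappa$ and the number of agents. The lower bound holds on every directed network and for arbitrary encodings. Our algorithm attains it on every balanced network, and on every directed network whose intra-cluster graphs are not the bottleneck. When the $\Phi_h$ are comparable, the result extends to nonlinear games. In particular, it determines what leaderless communication gains over a leader-follower hierarchy.

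## I. Introduction

In a multi-cluster game, agents cooperate within groups while the groups compete, as do generators in rival microgrids. Early algorithms worked in continuous time [1]. Meng and Li [2] obtained linear convergence in discrete time, with one leader per cluster handling all outside communication. Zimmermann, Tatarenko, Willert and Adamy [3] removed the leaders and allowed directed links. Constraints were treated in [4]. In these discrete-time schemes, estimates of the joint decision are exchanged in every iteration.

The authors of [3] expect leaderless networks to be faster because they carry more information between clusters, and they support this with a simulation. The expectation concerns bandwidth, which models with real-valued messages do not measure. Settling it requires the best achievable time on a given network, including a lower bound that no compression scheme can evade.

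Compressed algorithms for games and variational inequalities appear in [5]–[7]. Lower bounds that grow with the condition number are known for exchanges of real vectors [8], for matrix-vector products [9], and for prescribed compressors [10]. The bounds of [11], [12] allow arbitrary encodings but do not grow with the condition number. The closest network-level work is that of Tyurin [13], who relates bandwidth-constrained stochastic optimization to minimum cuts. In a game, each player contributes only one block of the operator, and this leads to a different law.

This paper makes three contributions.

1. We prove a lower bound for every directed network. It accounts for the bottlenecks of many clusters at once, and it can exceed every bound obtainable from one cut by a factor of nearly $\sqrt H$.
2. We give a matching algorithm in which poorly connected clusters receive short sketches and only occasionally a full estimate.
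3. We evaluate the result for leaderless, leader-follower and mixed architectures.

## II. Notation and Graphs

There are $n$ agents, partitioned into clusters $\mathcal A_1,\dots,\mathcal A_H$ with $H\ge3$. Cluster $h$ decides on $x^h\in\mathbb R^d$, and $q=Hd$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ and the symbols $O(\cdot)$, $\asymp$ involve absolute constants only.

Each arc of the directed graph $\mathcal G$ has an integer capacity and carries exactly that many bits per round. For a nonempty proper set $S$ of agents, $\operatorname{cap}(S)$ is the total capacity of the arcs leaving $S$. Its minimum over $S$ is $\lambda$. The network is *balanced* if $\operatorname{cap}(S)=\operatorname{cap}(S^c)$ for all $S$, as in undirected networks.

The subgraph on $\mathcal A_h$ is $\mathcal G^h$. Its minimum cut is $\lambda_h$, with $\lambda_h=\infty$ for a single agent.

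## III. Preliminaries

### A. Communication

**Assumption 1.** The graphs $\mathcal G,\mathcal G^1,\dots,\mathcal G^H$ are strongly connected.

Let $q(S)$ be $d$ times the number of clusters that meet $S$. Define
$$\Phi_h=\max_{S\neq\emptyset,\ \mathcal A_h\not\subseteq S}\frac{q(S)}{\operatorname{cap}(S)},\qquad \Phi_{\max}=\max_h\Phi_h,\qquad \bar\Phi=\Big(\frac1H\sum_h\Phi_h^2\Big)^{1/2},\qquad \Psi=\max_h\frac d{\lambda_h}.$$

**Lemma 1** (multicast theorem [14], [15]). *Let at most $H$ messages be given, each known to one or more agents, together with a set of terminals. Suppose that for every $S$ omitting a terminal, the messages known only inside $S$ have total length at most $\tau\operatorname{cap}(S)$. Then a linear network code delivers all messages to all terminals in $O(\tau)+\tau_0$ rounds, where $\tau_0$ depends only on the network.*

This form follows by applying the acyclic theorem to the time-expanded graph. The next lemma uses the linear hashing idea of Körner and Marton [16].

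**Lemma 2.** *Let each $i\in\mathcal A_h$ hold $z_i\in\mathbb R^d$, where $\|\sum_i z_i\|\le\Lambda\delta$ for known $\delta>0$ and $\Lambda\ge2$. Using only $\mathcal G^h$, a fixed agent can learn the sum to accuracy $\delta$ in $O(\Psi\log(n\Lambda)+n\log(nd\Lambda))$ rounds.*

*Proof.* Round each $z_i$ to the grid of mesh $\delta/(n\sqrt d)$. In grid units, the sum lies in the ball of radius $\ell=2n\Lambda\sqrt d$. The ball of radius $2\ell$ contains at most $(Cn\Lambda)^d$ lattice points.

Choose a prime $P\in(2\ell,4\ell]$ and the least $k$ with $P^k>(Cn\Lambda)^d$. By a union bound over a random choice, some linear map $\mathbb F_P^d\to\mathbb F_P^k$ annihilates no nonzero lattice point of the larger ball. It therefore suffices to add the agents' images under this map.

By Edmonds' theorem [17], $\mathcal G^h$ contains $\lambda_h$ spanning trees directed towards the fixed agent that are disjoint in unit-capacity arcs. Divide the $k$ symbols among these trees and pipeline the partial sums. ∎

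### B. Matrices

Let $A$ be an $a\times b$ matrix with independent $N(0,1/m)$ entries. We use two standard facts [18]:

- (G1) $\|A\|\le(\sqrt a+\sqrt b)/\sqrt m+t$, except with probability $e^{-mt^2/2}$.
- (G2) If a set of matrices has probability at least $1/2$, then $A$ is within Frobenius distance $t$ of it, except with probability $e^{-mt^2/2}$.

The next lemma is in the spirit of classical estimates for Hilbert–Schmidt Volterra operators.

**Lemma 3.** *Let $Q$ be strictly lower triangular with $\|Q\|\le1$. Suppose $Q=Q_1+Q_2$ with $\|Q_1\|\le0.94$ and $\|Q_2\|_F^2\le\sigma$. Then $\|Q^t\|\le e^{C(1+\sigma)}\,0.98^t$ for all $t$.*

*Proof.* Scan the columns of $Q_2$ and group them into intervals. Whenever a column would raise the Frobenius norm of the current interval above $0.02$, close the interval and make that column a singleton. This gives $P\le1+5000\sigma$ intervals.

The corresponding block diagonal part of $Q$ has norm at most $0.96$, since singleton blocks vanish. The remainder is strictly block triangular and has norm at most $2$. Any product containing it $P$ times is zero. Hence
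$$\|Q^t\|\le\sum_{k<P}\binom tk2^k\,0.96^{t-k}\le100^P(0.96+0.02)^t.\qquad∎$$

## IV. Multi-Cluster Games under Finite Bandwidth

### A. Problem formulation

Agent $i\in\mathcal A_h$ has a private cost $f_i^h(x^h,x^{-h})$, convex and differentiable in $x^h$. Each cluster minimizes the sum of its members' costs. The game mapping $M$ has blocks
$$M^h(x)=\sum_{i\in\mathcal A_h}\nabla_{x^h}f_i^h(x).$$

**Assumption 2.** The mapping $M$ is $\mu$-strongly monotone and $L$-Lipschitz. Its zero $x^*$, the Nash equilibrium, satisfies $\|x^*\|\le1$.

Put $\kappa=L/\mu$. We call the game *quadratic* if $M$ is affine, as in the Cournot example of [3].

The agents know the network, $\mu$ and $L$, and they share random numbers. As in [3], agent $i$ accesses its cost by evaluating $\nabla_{x^h}f_i^h$. Evaluations are exact. Evaluation points, messages and outputs may be arbitrary measurable functions of everything the agent has seen.

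An algorithm *solves* a game if, with probability at least $2/3$, every agent outputs a point within $\varepsilon$ of $x^*$. It is *admissible* if each agent makes at most $\varepsilon^2d/H^2$ evaluations. This expresses the usual high-dimensional regime of first-order complexity, in which an agent cannot reconstruct its cost coordinate by coordinate. Any method whose number of evaluations is independent of $d$ is admissible for large $d$.

Throughout, $\varepsilon\le c\kappa^{-6}$ for a sufficiently small $c$.

### B. Algorithm

Let $\pi_h$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\pi_h\Phi_h\le2\bar\Phi$. Then $1/\pi_h\le\max\{1,\Phi_h/\bar\Phi\}$, so
$$\frac1H\sum_h\pi_h^{-2}\le2,\qquad \frac1{\pi_{\min}}\le\frac{\Phi_{\max}}{\bar\Phi}\le\sqrt H. \tag{1}$$
Clusters with equal $\pi_h$ form a *class*. There are $O(\log H)$ classes. The class $\pi=1$ is the *core*, and it contains at least $3H/4$ clusters.

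Cluster $h$ stores an estimate $w_h\in\mathbb R^q$, common to its class. Core agents know all the estimates. To evaluate $M$ approximately at a point $z$ known to the core, draw for each class a fresh shared matrix $\Sigma\in\mathbb R^{k\times q}$ with $k=\lceil\pi q\rceil$ and independent $N(0,1/k)$ entries. The core sends $\Sigma(z-w_h)$, and cluster $h$ returns
$$\tilde M^h(z)=M^h\big(w_h+\Sigma^T\Sigma(z-w_h)\big).$$

Let $a_h=\pi_h^{-1}/\sum_l\pi_l^{-1}$ and $\alpha=1/(6L)$. One iteration computes
$$\bar x=\sum_ha_hw_h,\qquad y=\bar x-\alpha\tilde M(\bar x),\qquad x^+=\bar x-\alpha\tilde M(y). \tag{2}$$
Each class then replaces its estimate by $x^+$ with probability $\pi$, using a fresh shared coin.

The update builds on variance-reduced extragradient methods [19], [7] and on sketching with common randomness [20]. Mixtures of anchors from several time scales appear in [21]. The gain here comes from the fact that a cluster's gradient has only $d$ outputs, which suppresses the sketching variance by a factor of order $H$.

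### C. Convergence

**Proposition 1.** *For a quadratic game, let $\rho=\min\{1/(24\kappa),\pi_{\min}/2\}$. For any initial estimates independent of the later random choices,*
$$\mathbb E\|w_h(k)-x^*\|^2\le2(1-\rho)^k\max_l\mathbb E\|w_l(0)-x^*\|^2 .$$

*Proof.* If $\Sigma$ has $k$ rows, then $\Sigma^T\Sigma z$ has mean $z$ and covariance $(\|z\|^2I+zz^T)/k$. The Jacobian of $M^h$ has $d$ rows and norm at most $L$. Thus $\tilde M$ is unbiased. With $\Delta^2=\sum_ha_h\|w_h-\bar x\|^2$, inequality (1) gives
$$\mathbb E\|\tilde M(z)-M(z)\|^2\le\sum_h\frac{2L^2}{H\pi_h}\|z-w_h\|^2\le3L^2\big(\|z-\bar x\|^2+\Delta^2\big).$$

Condition on the current estimates and put $s^2=\mathbb E\|y-\bar x\|^2$. Then
$$\mathbb E\|x^+-y\|^2\le\alpha^2L^2(12s^2+18\Delta^2)=s^2/3+\Delta^2/2.$$
We insert this into the identity
$$\|x^+-x^*\|^2=\|\bar x-x^*\|^2-2\alpha\langle\tilde M(y),y-x^*\rangle-\|y-\bar x\|^2+\|x^+-y\|^2 .$$
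Strong monotonicity and $2\|y-x^*\|^2\ge\|\bar x-x^*\|^2-2\|y-\bar x\|^2$ yield
$$\mathbb E\|x^+-x^*\|^2\le(1-\alpha\mu)\|\bar x-x^*\|^2+\frac{\Delta^2}2\le\Big(1-\frac1{6\kappa}\Big)\sum_ha_h\|w_h-x^*\|^2. \tag{3}$$

Let $E_k=(1-\rho)^k\max_l\mathbb E\|w_l(0)-x^*\|^2$. We show by induction that $\mathbb E\|w_h(k)-x^*\|^2\le(1+2\rho/\pi_h)E_k$. By (1), $\sum_ha_h/\pi_h\le2$. Hence (3) gives $\mathbb E\|x^+-x^*\|^2\le(1-\frac1{6\kappa})(1+4\rho)E_k\le E_k$. Therefore
$$\mathbb E\|w_h(k+1)-x^*\|^2\le(1+2\rho/\pi_h-2\rho)E_k\le(1+2\rho/\pi_h)E_{k+1},$$
where the last step uses $2\rho\le\pi_h$. ∎

**Proposition 2.** *For all sufficiently large $d$, an admissible algorithm solves every quadratic game within*
$$C\big(\kappa+\Phi_{\max}/\bar\Phi\big)\big(\bar\Phi\log H+\Psi\big)\log(n\kappa)\log(1/\varepsilon)$$
*rounds. On balanced networks, $\Psi$ can be omitted.*

*Proof.* We work in epochs. An epoch starts from a commonly known point $x_0$ and radius $\varrho\ge\|x_0-x^*\|$. It sets all $w_h=x_0$ and runs $K=\lceil C\rho^{-1}\log(2\kappa)\rceil$ iterations.

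*Rounding.* The transmitted vectors are the sketches, the updates $x^+-x_0$, and the sums $\tilde M^h/L$. Round each to accuracy $\eta\varrho$, where $\eta=(CHK)^{-C}$.

The $j$-th moment of $\|\Sigma\|$ is $O(H^{j/4})$ for each fixed $j$. Hence the rounding in one iteration perturbs the estimates by at most $CH^{C'}\eta\varrho$ in root mean square, with $C'$ absolute. The iteration is affine and uses fresh randomness. By Proposition 1, applied to the linear part of $M$, later iterations amplify each perturbation by at most $\sqrt2$. Our choices of $K$ and $\eta$ thus give a final root mean square error of at most $\varrho/(100\kappa^2)$.

All transmitted vectors have root mean square norm $O(\varrho)$. With probability at least $0.9$, none exceeds $\varrho/\eta$. We use fixed-length codes for this range, with $\beta=O(\log(n\kappa))$ bits per entry, and decode arbitrarily on overflow.

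*Communication.* For large $d$, the additive delays in Lemmas 1 and 2 are negligible. A set containing the core and omitting an agent of class $\pi$ has capacity at least $3\pi q/(8\bar\Phi)$. By Lemma 1, a sketch reaches that class in $O(\beta\bar\Phi)$ rounds. An update takes $O(\beta\bar\Phi/\pi)$ rounds and occurs with probability $\pi$. We serve the classes in turn.

By Lemma 2, the clusters form their sums in parallel in $O(\beta(\Psi+\bar\Phi))$ rounds. Every $S$ omitting a core agent has $\operatorname{cap}(S)\ge q(S)/(2\bar\Phi)$. So Lemma 1 delivers the sums to the core in $O(\beta\bar\Phi)$ rounds. The expected time per iteration is $O(\beta(\bar\Phi\log H+\Psi))$.

*Restarting.* At the end of the epoch, the core projects $w_1$ onto the ball of radius $\varrho$ about $x_0$, rounds it, and sends the result $x$ to all agents. It then collects $M(x)$ as above. No overflow is possible in this step.

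The point $x$ is accepted if the computed norm is at most $\mu\varrho/(4\kappa)$. This certifies $\|x-x^*\|\le\varrho/(2\kappa)$. Acceptance is guaranteed when $\|x-x^*\|\le\varrho/(8\kappa^2)$, so it has probability at least $1/2$. Otherwise the epoch is repeated.

The expected number of epochs is $O(\log(1/\varepsilon)/\log(2\kappa))$. Stopping at a constant multiple of the expected time and number of epochs proves the bound. The number of evaluations is independent of $d$.

*Balanced networks.* Fix a core agent $o$. Every cut separating $o$ from an agent of class $\pi$ has a side $S$ with $q(S)\ge q/2$. By balance, its capacity is at least $\pi q/(4\bar\Phi)$ in both directions. By (1), the class has at most $2\pi q$ decision variables.

Transposing a linear multicast code for the reversed network computes, at $o$, the sum of the terminals' vectors. Apply this to the hashes of Lemma 2, with one block for each cluster of the class. Each class takes $O(\beta\bar\Phi)$ rounds, as does forwarding the results from $o$ to the core. ∎

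### D. Optimality

The next proposition is the main step. Its cuts may differ from cluster to cluster and may overlap arbitrarily. Traffic in the reverse direction is unrestricted.

**Proposition 3.** *Let $d\ge CH^2/\varepsilon^2$. Let $\mathcal K$ and $\mathcal R$ be disjoint sets of $s$ and $r$ clusters, with $s\ge\max\{2,r\}$ and $\kappa\sqrt{r/s}\ge C$. Fix a representative agent in each of these clusters.*

*Suppose that for every $h\in\mathcal R$ there is a set $S_h$ with $\operatorname{cap}(S_h)\le\Gamma$ that contains at least $s/4$ representatives of $\mathcal K$ but not the representative of $h$. Then every admissible algorithm solving all quadratic games in $T$ rounds satisfies*
$$\Gamma T\ge c\,d\sqrt{rs}\;\kappa\log(1/\varepsilon).$$

The proof is in the Appendix. We now combine the propositions.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $H\ge3$ and $\varepsilon\le c\kappa^{-6}$. Put*
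$$T^*=(\Phi_{\max}+\kappa\bar\Phi)\log(1/\varepsilon).$$

*(a) If $d\ge CH^2/\varepsilon^2$, every admissible algorithm solving all quadratic games needs at least $c\,T^*/\sqrt{\log H}$ rounds.*

*(b) For all sufficiently large $d$, an admissible algorithm solves all quadratic games within $C(\log H+\Psi/\bar\Phi)\log(n\kappa)\,T^*$ rounds. The term $\Psi/\bar\Phi$ can be omitted if the network is balanced or if $\lambda_h\ge\lambda$ for all $h$.*

*(c) For all sufficiently large $d$, an admissible algorithm solves all games, including nonlinear ones, within $C\kappa(\Phi_{\max}+\Psi)\log(n\kappa)\log(1/\varepsilon)$ rounds. This matches (a) up to the logarithmic factors whenever $\Phi_{\max}+\Psi=O(\bar\Phi)$.*

*Proof.* (a) Let $S$ attain $\Phi_{\max}$. In each cluster, give one agent the cost $\frac\mu2\|x^h-z^h\|^2$, choosing this agent in $S$ whenever possible. All other costs are zero. On the clusters meeting $S$, draw $z$ uniformly from the unit ball of $\mathbb R^{q(S)}$, and set $z=0$ elsewhere.

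For fixed random numbers, an agent outside $S$ has at most $2^{T\operatorname{cap}(S)}$ possible outputs. Each is correct with probability at most $\varepsilon^{q(S)}$. This counting argument, which goes back to [11], gives
$$T\ge c\,\Phi_{\max}\log(1/\varepsilon). \tag{4}$$

Order the clusters so that $\Phi_1\ge\dots\ge\Phi_H$, and let $S_h$ attain $\Phi_h$. We claim that for every $j$,
$$T\ge c\,\kappa\sqrt{j/H}\;\Phi_j\log(1/\varepsilon). \tag{5}$$
By (4), we may assume that $\kappa\sqrt{j/H}$ exceeds a large constant.

*Case 1: for some $h\le j$, at least $H/2$ clusters are not contained in $S=S_h$.* Put $r=\max\{1,\lfloor q(S)/(4d)\rfloor\}$. Then $rd\ge q(S)/7$ and $2r\le\lceil H/2\rceil<H$. Choose $r$ clusters with representatives in $S$. For $\mathcal R$, choose $r$ other clusters with representatives outside $S$. Add any remaining cluster to the first group to form $\mathcal K$. Proposition 3, with $\Gamma=q(S)/\Phi_j$, gives (5).

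*Case 2: each of $S_1,\dots,S_j$ contains more than $H/2$ clusters entirely.* Let $\mathcal R$ consist of the first $r=\lceil j/4\rceil$ clusters, with the representative of $h$ outside $S_h$. Let $\mathcal K$ consist of all other clusters. Then $s\ge\max\{2,r,H/2\}$, and each $S_h$ contains at least $H/2-(r-1)\ge H/4$ clusters of $\mathcal K$. Proposition 3, with $\Gamma=q/\Phi_j$, gives (5).

Finally, $\bar\Phi^2\le(1+\ln H)\max_j j\Phi_j^2/H$. Together with (4) and (5), this proves (a).

(b) By Proposition 2, it remains to show $d/\lambda\le2\bar\Phi$. Let $S$ be a minimum cut. If at least half of the clusters are not contained in $S$, then $\bar\Phi\ge d/(\sqrt2\lambda)$. Otherwise $q(S)\ge q/2$, and $\bar\Phi\ge\Phi_{\max}/\sqrt H\ge d/(2\lambda)$.

(c) Run (2) with a single estimate, without sketches, and with all agents in the core. Inequality (3) then holds without affinity. Rounding $M$ to accuracy $c\mu\varrho$, where $\varrho$ is the current error bound, preserves a contraction factor $1-c'/\kappa$. By Lemmas 1 and 2, each iteration takes $O((\Phi_{\max}+\Psi)\log(n\kappa))$ rounds. ∎

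**Remark 1.** The condition $\lambda_h\ge\lambda$ holds for single-agent clusters. It also holds for every leader-follower network, because a cut of $\mathcal G^h$ extends to a cut of $\mathcal G$ of the same capacity: place all other clusters on the leader's side.

## V. Examples

Consider quadratic games in which each cluster has $\nu$ agents and very fast internal links. Each inter-cluster link has capacity $\omega_0$. Comparisons below ignore the logarithmic factors of Theorem 1.

*Leaderless versus leader-follower.* Arrange the clusters in a directed ring. If only the leaders are linked, then $\Phi_h=(H-1)d/\omega_0$. If every agent has a link to the next cluster, then $\Phi_h=(H-1)d/(\nu\omega_0)$. The leaderless network therefore beats every admissible leader-follower algorithm by a factor $\nu$, and no larger factor is possible. By part (c), this also holds for nonlinear games. This proves the advantage anticipated in [3].

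*Rewiring does not help.* Replace the ring by a bounded-degree expander. Each cluster's incoming capacity remains of the same order, and so does the optimal time. A single cut cannot show this. If all links not crossing a given cut become arbitrarily fast, then $\bar\Phi$ drops by a factor of order at least $\sqrt H$. For $\kappa\ge\sqrt H$, part (b) shows that the time drops accordingly.

*Mixed architectures.* Suppose that $j$ clusters keep a leader, where $1\le j\le H/2$. Attach each by one link per direction to a leaderless ring formed by the others. Then
$$T^*\asymp\frac q{\omega_0}\Big(1+\frac\kappa\nu+\kappa\sqrt{\frac jH}\Big)\log\frac1\varepsilon .$$
The cost grows with the square root of the fraction of such clusters. Sending a full estimate to every agent in each of $\kappa\log(1/\varepsilon)$ iterations can thus lose a factor $\sqrt H$.

## VI. Conclusion

For quadratic multi-cluster games, the condition number multiplies the root mean square of the clusters' delivery times. The worst delivery time enters only additively.

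The lower bound uses the own-gradient oracle of [3] and a number of evaluations that is small relative to the dimension. It does not cover agents that can inspect their entire cost function. Two network questions also remain open: nonlinear games with $\Phi_{\max}\gg\bar\Phi$, and unbalanced networks with $\Psi\gg\bar\Phi$.

## Appendix

### A. Supporting Lemma for the proof of Proposition 3

**Lemma 4.** *Let $z_1,\dots,z_N$ and $a_0,\dots,a_N$ be random vectors adapted to a filtration. Suppose that each $z_k$, given the past, is centered Gaussian with covariance at most $\sigma^2I$. Suppose also that $\|[a_0,\dots,a_N]\|\le2$ almost surely. Then the matrix $E_{ik}=\langle a_i,z_k\rangle\mathbf 1_{i<k}$ satisfies $\|E\|\le C\sigma\sqrt N$ with probability at least $1-e^{-N}$.*

*Proof.* For fixed unit vectors $\phi,\psi$,
$$\phi^TE\psi=\sum_k\psi_k\Big\langle\sum_{i<k}\phi_ia_i,\ z_k\Big\rangle .$$
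Successive conditioning gives $\mathbb E\exp(t\phi^TE\psi)\le\exp(2t^2\sigma^2)$. Apply a union bound over $1/4$-nets of the two unit spheres, each of size at most $9^{N+1}$. ∎

### B. Proof of Proposition 3

We associate with each run a matrix $Q$ that records how new information enters later queries. Causality makes $Q$ nearly triangular, and low bandwidth makes its powers decay quickly. An accurate output forces them to decay slowly.

Rescale the game so that $L=4$ and $\mu=4/\kappa$. For vectors and matrices, $O(\cdot)$ refers to the norm $\|\cdot\|$.

**Step 1: the game.** Let $u\in\mathbb R^m$ collect $d_1=2\lfloor d/2\rfloor$ coordinates from each cluster of $\mathcal K$. Let $v\in\mathbb R^p$ collect $d_2=\lfloor10^{-4}d_1\rfloor$ coordinates from each cluster of $\mathcal R$. Put
$$\theta=\sqrt{p/m}\le0.01,\qquad \gamma=1-\mu/\theta .$$
Since $\theta\asymp\sqrt{r/s}$, the hypothesis ensures $\gamma\ge0.99$.

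Order $\mathcal K$ cyclically. Pair the second half of each cluster's coordinates with the first half of the next cluster's. Let $J$ rotate each pair by a right angle. Then $J$ is skew-symmetric and orthogonal, with zero diagonal blocks. Hence $D=\theta I-\sqrt{1-\theta^2}\,J$ is orthogonal.

Let $B\in\mathbb R^{p\times m}$ have independent $N(0,1/m)$ entries, and fix $b\in\mathbb R^p$ with $\|b\|=\mu$. Define
$$M_u=Du-\gamma\theta u+B^Tv,\qquad M_v=(\theta/\gamma-\theta)v-Bu-b. \tag{6}$$
On all other coordinates, $M$ is multiplication by $\mu$.

Each diagonal block of the Jacobian is a positive diagonal matrix. So $M^h$ is the own-gradient of a cost that is convex in $x^h$. Give this cost to the representative of $h$, chosen arbitrarily for clusters outside $\mathcal K\cup\mathcal R$. Give all other agents zero cost.

The symmetric part of the Jacobian is diagonal, with entries $\mu$ and $\mu/\gamma$. Thus Assumption 2 holds whenever $\|B\|\le2$. In that case (6) gives $\|u^*\|\le3\|v^*\|$ and then $\mu\le7\|v^*\|$.

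By (G1) and averaging, we can fix the algorithm's random numbers so that, with probability at least $0.6$, we have $\|B\|\le2$ and agent 1 outputs an $\varepsilon$-accurate point. From now on, $(u,v)$ denotes this output. The exceptional events below have total probability less than $0.1$, because $\varepsilon^2d\ge CH^2$.

**Step 2: exposing $B$.** We use Gaussian conditioning, as in [22], [23]. Let $B_h$ be the block row belonging to $h\in\mathcal R$. An evaluation by its representative requires one *right query*, a product with $B_h$. An evaluation by a representative of $\mathcal K$ can be answered from $r$ *left queries*, one product with each $B_h^T$. After the run, we also query $B_hu$ and $B_h^Tv^h$ for every $h\in\mathcal R$.

Order the queries in time. Orthonormalize those of each type to each $B_h$, discarding redundant ones. Pad with empty steps to obtain $N=\lceil2\varepsilon^2d\rceil$ steps.

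At any stage, let $R_h=P_L^\perp B_hP_R^\perp$, where $P_L$ and $P_R$ project onto the earlier left and right queries to $B_h$. Given all earlier answers, $R_h$ is distributed as a fresh Gaussian matrix projected in the same way.

- For a right query $u_k$, put $\zeta_k=\sqrt{m/d_2}\,R_hu_k$. Its conditional law is $N(0,P_L^\perp/d_2)$.
- For a left query $v_k$, put $\xi_k=R_h^Tv_k$. Its conditional law is $N(0,P_R^\perp/m)$.

Embed $v_k$ and $\zeta_k$ in block $h$ of $\mathbb R^p$, and set all undefined vectors to zero. Form the matrices
$$U=r^{-1/2}[u_k],\quad V=[v_k],\quad F=[\xi_k],\quad G=[\zeta_k],\qquad \hat F=FV^T,\quad \hat G=GU^T .$$
The matrix $VV^T$ is a projection, and $UU^T$ is an average of $r$ projections. Therefore $\|U\|,\|V\|\le1$. Because of the final queries, $UU^Tu=u$ and $VV^Tv=v$.

Each query subtracts a rank-one term from one $R_h$. Summing these terms gives
$$B=\hat F^T+\theta\hat G+R,\qquad Ru=0,\qquad V^TR=0, \tag{7}$$
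where $R$ stacks the final remainders.

Let $I_L$ and $I_R$ be the diagonal indicator matrices of the left and right steps. Outside an exceptional event,
$$F^TF=I_L+O(\varepsilon),\quad F^TJF=O(\varepsilon),\quad G^TG=I_R+O(\varepsilon),\quad G^Tb=O(\varepsilon). \tag{8}$$
The diagonal entries of the Gram matrices follow from $\chi^2$ concentration, and $\xi_k^TJ\xi_k=0$. The remaining entries are covered by Lemma 4, with $a_i=\xi_i$, $J\xi_i$ or $\zeta_i$, or with $a_0=b$.

To meet that lemma's norm hypothesis, set the $a_i$ to zero from the first index at which the norm would exceed $2$. Up to and including this index, the off-diagonal Gram entries are still covered by the lemma. The Gram matrix up to this index then has norm at most $1+O(\varepsilon)$, so no truncation occurs.

Lemma 4 also shows that the strictly upper triangular parts of $V^TG$ and $U^TD^TF$ are $O(\varepsilon)$. Their diagonals vanish, and their norms are at most $1+O(\varepsilon)$. Hence there is a strictly lower triangular matrix $Q$ with
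$$\|Q\|\le1,\qquad Q=(V^TG)(U^TD^TF)+O(\varepsilon). \tag{9}$$

**Step 3: an accurate output gives an approximate eigenvector.** Put
$$e_1=\theta(\hat G^Tv-\gamma u),\qquad e_2=\hat F^Tu+\theta v .$$
Since the output is $\varepsilon$-accurate, (6) and (7) give
$$Du+\hat Fv+e_1=O(\varepsilon),\qquad (\theta/\gamma)v-\theta\hat Gu-e_2=b+O(\varepsilon). \tag{10}$$
Multiply the first equation by $\hat F^TD^T$ and the second by $\gamma\hat G^T$. By (8), $\hat F^TD^T\hat Fv=\theta v+O(\varepsilon)$ and $\hat G^T\hat Gu=u+O(\varepsilon)$. We obtain
$$e_2=-\hat F^TD^Te_1+O(\varepsilon),\qquad e_1=\gamma\hat G^Te_2+O(\varepsilon).$$
Thus $\|e_1\|\le\gamma(1+C\varepsilon)\|e_1\|+C\varepsilon$. Since $1-\gamma=\mu/\theta$, it follows that $e_1=O(\theta\kappa\varepsilon)$.

By the definition of $e_1$, we have $\hat G^Tv=\gamma u+O(\kappa\varepsilon)$. Multiplying the first equation of (10) by $\hat F^T$ gives $\hat F^TDu=-v+O(\kappa\varepsilon)$. Together these yield
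$$\hat F^TD\hat G^Tv=-\gamma v+O(\kappa\varepsilon).$$
As $\|v\|\ge c/\kappa$, the unit vector $a=V^Tv/\|v\|$ satisfies $Q^Ta=-\gamma a+O(\kappa^2\varepsilon)$. Iterating with $\|Q\|\le1$ and summing a geometric series, we get
$$\|Q^t\|\ge\gamma^t-C\kappa^3\varepsilon\qquad\text{for all }t. \tag{11}$$

**Step 4: low bandwidth limits $Q$.** Fix $h\in\mathcal R$. Let $\Omega$ be the set of $u$-coordinates whose representatives lie in $S_h$. Then $|\Omega|\ge m/4$. Split the columns of $B$ into $B_\Omega$ and $B_{\Omega^c}$. By (G1), outside an exceptional event,
$$\|B_{\Omega^c}\|\le\sqrt{3/4}+2\theta .$$

Condition on $B_{\Omega^c}$. Fix one of the at most $2^{\Gamma T}$ bit strings that can leave $S_h$. Simulate the agents outside $S_h$ as if they received this string, enforcing their evaluation budgets. We do not condition on the string being the true one.

The simulated agents access $B_\Omega$ only by multiplying it with vectors from the right. Whenever the representative of $h$ evaluates at a point with $u$-part $z$, let the simulation also multiply $B_\Omega$ by $(Dz)_\Omega$. Orthonormalize all vectors multiplied in the simulation, and pad them to a matrix $Z$ with $2N$ orthonormal columns. Each column is determined by the earlier products. Therefore $B_\Omega Z$ has independent $N(0,1/m)$ entries.

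Since $2N\le p/4$, (G1) gives $\|B_\Omega Z\|\le2\theta$ with probability at least $1/2$. Apply (G2) and a union bound over the strings. Except with probability $e^{-m/2}$, for every string the matrix $B_\Omega Z$ is within Frobenius distance $\sqrt{1+2\Gamma T/m}$ of a matrix of norm at most $2\theta$. In particular, this holds for the true string, for which the simulation agrees with the run.

Let $U_h$ consist of the orthonormal right queries to $B_h$. For each column $z$, except possibly the one added after the run,
$$BDz=B_{\Omega^c}(Dz)_{\Omega^c}+(B_\Omega Z)Z^T(Dz)_\Omega .$$
The added column of $BDU_h$ has norm at most $2$. Hence $BDU_h$ is the sum of a matrix of norm at most $\sqrt{3/4}+4\theta$ and a matrix of squared Frobenius norm $O(1+\Gamma T/m)$.

This holds for all $h\in\mathcal R$ simultaneously. Because of the factor $r^{-1/2}$ in $U$, the matrix $BDU$ has a decomposition with the same bounds.

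By (7), $F=B^TV-\theta\hat G^TV$, so
$$U^TD^TF=(BDU)^TV-\theta\,U^TD^T\hat G^TV .$$
Since $\sqrt{3/4}+5\theta<0.92$, equation (9) gives
$$Q=Q_1+Q_2,\qquad\|Q_1\|\le0.94,\qquad\|Q_2\|_F^2\le C(1+\Gamma T/m). \tag{12}$$

**Step 5: comparing the two bounds.** With positive probability, (11) and (12) hold together. Take
$$t=\Big\lfloor\frac{\theta}{4\mu}\ln\frac1\varepsilon\Big\rfloor .$$
Then $\gamma^t\ge\sqrt\varepsilon\ge2C\kappa^3\varepsilon$, because $\varepsilon\le c\kappa^{-6}$. By (11), (12) and Lemma 3,
$$\tfrac12\,0.99^t\le\tfrac12\gamma^t\le\|Q^t\|\le e^{C(1+\Gamma T/m)}\,0.98^t .$$
By hypothesis, $t$ exceeds a large constant. Hence $\Gamma T\ge c\,mt$. Since $m\theta=\sqrt{mp}\asymp d\sqrt{rs}$, we conclude that
$$\Gamma T\ge c\,d\sqrt{rs}\;\kappa\log(1/\varepsilon).\qquad∎$$
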